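\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\hbeta}{\hat{\beta}}
\newcommand{\hgamma}{\hat{\gamma}}
\newcommand{\tdH}{\tilde{H}}
\newcommand{\bX}{\bar{X}}
\newcommand{\veps}{\varepsilon}
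\newcommand{\trans}{\mathsf{T}}
\newcommand{\sqn}{\sqrt{n}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of the Density Formula \\ for the Augmented Block Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To describe the exact sampling distribution of the block Lasso in high dimensions,
Zhou and Min paired the estimator with a subgradient of the penalty and found the
joint density of the pair. We give a simpler proof of their theorem, for every
block-$(1,\alpha)$ norm with $1<\alpha<\infty$ and under slightly weaker assumptions.
The proof uses the residual as the coordinate on the sample space. In this coordinate
the fitted value is a positive combination of the gradients of the constraints that
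define the space. One linear independence statement then yields the uniqueness of the
solution, the local parameterizations and the nonvanishing of the Jacobian, and no
formula for the solutions is needed. As a by-product, we express the Jacobian in a form
that requires no tangent vectors.
\end{abstract}

\section{Introduction}

The Lasso \citep{Tibshirani96} and the group Lasso \citep{YuanLin06} set many
coefficients exactly to zero, which makes their finite-sample distributions hard to
write down. \citet{Zhou14} observed that the Lasso becomes tractable when it is
recorded together with a subgradient of its penalty, because the optimality conditions
can then be solved for the noise. He called the method estimator augmentation. Similar
changes of variable are used in selective inference \citep{Tian16,Panigrahi23}.

\subsection{The augmented block Lasso}

Let $y=X\beta_0+\veps$, where $X\in\R^{n\times p}$ is fixed, $p\geq n$, and
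$\veps/\sqn$ has a density $g_n$ on $\R^n$. Let $\calG_1,\ldots,\calG_J$ be a partition
of the $p$ predictors, with weights $w_j>0$. For $\lambda>0$ and $\alpha\in(1,\infty)$,
the block Lasso is
\begin{equation}\label{eq:lasso}
\hbeta\in\argmin_{\beta\in\R^p}\Big\{\frac{1}{2n}\|y-X\beta\|^2
+\lambda\sum_{j=1}^J w_j\|\beta_{(j)}\|_\alpha\Big\},
\end{equation}
where $\beta_{(j)}=(\beta_k)_{k\in\calG_j}$. The main theorem of \citet{ZhouMin17},
their Theorem~3.3, gives the joint density of $\hbeta$ and the associated subgradient
$S$. (Our references to that paper follow its arXiv version of October 2016.)

We know of no other proof of this theorem. \citet{Zhou14} treats the Lasso, whose sample
space is polyhedral. \citet{Tian16} and \citet{Panigrahi23} compute Jacobians for the
group Lasso after adding a random linear term to the objective, which removes the
constraint that ties $S$ to the row space of $X$.

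Zhou and Min argue in three stages. They first prove uniqueness: the fitted value is
unique, all solutions are described through pseudo-inverses of a submatrix of $X$, and
general position reduces this description to one point (their Lemmas~2.1 and~A.4,
Proposition~A.5 and Theorem~2.2). They then find the tangent spaces of the sample space
by differentiating $p-n$ linear constraints in $\R^p$, together with one spherical
constraint for each active group (their Lemma~3.2). The last stage is a change of
variable.

\subsection{Contributions of this work}

We replace the subgradient by the scaled residual $u\in\R^n$. The $p-n$ linear
constraints then disappear, and the gradients of the remaining constraints turn out to
be, up to scale, the vectors that are assumed to be in general position. This merges the
first two stages. The description of the solution set is replaced by the single
inequality \eqref{eq:monotone}, the parameterizations come directly from the inverse
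function theorem, and the Jacobian is read off a block triangular matrix. The argument
also shows that the Jacobian never vanishes, and it covers the points at which the change
of variable is not smooth when $\alpha>2$.

Several ingredients are borrowed. The statement of the theorem and the plan of inverting
the optimality conditions belong to \citet{Zhou14} and \citet{ZhouMin17}. It is well
known that the residual is a projection onto a convex set \citep{TibTaylor12}.
\citet{Taylor13} describes the resulting normal bundle coordinates and relates them to
tube formulas and degrees of freedom, and normal bundles also underlie the work of
\citet{Tian16}. Block norms appear as Lagrange multipliers in multiple kernel learning
\citep{Bach04}. The short passage from general position to linear independence is due to
\citet{Tibshirani13} and was adapted to blocks by Zhou and Min. Our contribution is to
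show that, in the residual coordinate, the theorem needs very little beyond that step.

Apart from elementary convexity and H\"older's inequality, we use only the inverse
function theorem and the classical formula
\begin{equation}\label{eq:cov}
\int_{h(E)}g(v)\,dv=\int_E g(h(\theta))\,|\det h'(\theta)|\,d\theta .
\end{equation}
Here $h$ is a $C^1$ diffeomorphism between open subsets of $\R^n$, $E$ is a Borel subset
of its domain, and $g\geq0$ is measurable \citep[Theorem~2.47]{Folland99}.

Our notation stays close to that of Zhou and Min. We write $\N_k=\{1,\ldots,k\}$ and
$\alpha^*=\alpha/(\alpha-1)$. A subscript set selects entries of a vector or columns of a
matrix, and the subscript $(j)$ stands for $\calG_j$. Put
\[
W=\diag(w_1\bfI_{|\calG_1|},\ldots,w_J\bfI_{|\calG_J|}),\qquad
\bX=X/\sqn,\qquad \Psi=\bX^\trans\bX,\qquad V=\bX W^{-1}.
\]
The function $\eta(x)=\sgn(x)|x|^{\alpha^*-1}$, $x\in\R$, acts on vectors entry by entry.
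Blocks indexed by the empty set are omitted, and an empty determinant equals one.

\section{The Basic Idea}\label{sec:basic}

This section recalls the Karush--Kuhn--Tucker (KKT) conditions for \eqref{eq:lasso},
rewrites them in terms of the residual, and deduces that they define a bijection.
The following assumption is in force throughout.

\begin{assumption}\label{as:rank}
$\rank(X)=n$.
\end{assumption}

\subsection{The KKT conditions}

The objective in \eqref{eq:lasso} is convex, continuous and coercive. Hence a minimizer
exists, and $\hbeta$ is one if and only if
\begin{equation}\label{eq:KKT}
\Psi\hbeta+\lambda WS=X^\trans y/n,
\end{equation}
where each $S_{(j)}$ is a subgradient of $\|\cdot\|_\alpha$ at $\hbeta_{(j)}$. With
$\hgamma_j=\|\hbeta_{(j)}\|_\alpha$, the latter means that $\|S_{(j)}\|_{\alpha^*}\leq1$
and $\la S_{(j)},\hbeta_{(j)}\ra=\hgamma_j$. If $\hgamma_j>0$, the equality case of
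H\"older's inequality makes this equivalent to
\[
\|S_{(j)}\|_{\alpha^*}=1\quad\text{and}\quad\hbeta_{(j)}=\hgamma_j\,\eta(S_{(j)}).
\]
Thus $(\hbeta,S)$ carries the same information as the triplet $(\hgamma_\calA,S,\calA)$,
where $\calA=\{j:\hgamma_j>0\}$. This triplet is the \emph{augmented estimator}.

By \eqref{eq:KKT}, $S$ lies in $\calV=\row(V)$. The triplet therefore takes values in
$\Omega=\bigcup_{A\subset\N_J}\Omega_A\times\{A\}$, where
$\Omega_A=(0,\infty)^{|A|}\times\calM_A$ and
\[
\calM_A=\{s\in\calV:\ \|s_{(j)}\|_{\alpha^*}=1\text{ for }j\in A,\quad
\|s_{(j)}\|_{\alpha^*}\leq1\text{ for }j\notin A\}.
\]
For $(r_A,s,A)\in\Omega$, set $r_j=0$ when $j\notin A$, let
$R=\diag(r_1\bfI_{|\calG_1|},\ldots,r_J\bfI_{|\calG_J|})$, and define
\begin{equation}\label{eq:H}
\tdH(r_A,s,A)=\tdH_A(r_A,s)
=\sqn(X^\trans)^+\{\Psi R\,\eta(s)+\lambda Ws-\Psi\beta_0\}.
\end{equation}
The vector in braces lies in $\row(X)$, and the scaled pseudo-inverse $\sqn(X^\trans)^+$
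is a left inverse of $\bX^\trans$. Also, $\|\eta(s_{(j)})\|_\alpha=1$ for $j\in A$, so
the vector $R\,\eta(s)$ has block norms $r_j$. The KKT conditions thus say that
\begin{equation}\label{eq:fiber}
\text{the triplets of the minimizers are exactly the points of $\Omega$ where }
\tdH=\veps/\sqn .
\end{equation}

\subsection{The residual as a coordinate}

Each $s\in\calV$ equals $V^\trans u$ for exactly one $u\in\R^n$, and from now on $s$ and
$u$ are always linked in this way. At a minimizer, \eqref{eq:KKT} gives
$u=(y-X\hbeta)/(\lambda\sqn)$. Define convex $C^1$ functions $c_j$ on $\R^n$, with
gradients $Z_j$, by
\[
c_j(u)=\frac{w_j}{\alpha^*}\Big(\sum_{k\in\calG_j}|s_k|^{\alpha^*}-1\Big),\qquad
Z_j(u)=\nabla c_j(u)=\bX_{(j)}\eta(s_{(j)}).
\]
Then $\calM_A$ is given by $c_j=0$ for $j\in A$ and $c_j\leq0$ for $j\notin A$.
Since $Ws=\bX^\trans u$, the mapping \eqref{eq:H} becomes
\begin{equation}\label{eq:key}
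\tdH_A(r_A,s)=\lambda u+\bX R\,\eta(s)-\bX\beta_0
=\lambda u+\sum_{j\in A}r_j\nabla c_j(u)-\bX\beta_0 .
\end{equation}
In other words, the KKT conditions are the Lagrange conditions for projecting
$y/(\lambda\sqn)$ onto the set where all $c_j\leq0$, with multipliers $r_j/\lambda$.
The proof is short because the same matrix $Z_A=(Z_j)_{j\in A}$ holds both the normals to
the constraints and the derivatives of $\tdH_A$ in $r_A$.

\subsection{Uniqueness}

Call a family of vectors in $\R^n$ \emph{in general position} if any $n+1$ or fewer of
its members are affinely independent.

\begin{assumption}\label{as:gp}
For each $s\in\calV$, the vectors $X_{(j)}\eta(s_{(j)})/w_j$, indexed by those $j$ with
$\|s_{(j)}\|_{\alpha^*}=1$, are in general position.
\end{assumption}

This is Assumption~2(b) of Zhou and Min. They also require that $|\calG_j|\leq n$ and,
in place of our Assumption~\ref{as:rank}, that every $n$ columns of $X$ be independent.
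Their hypotheses therefore imply ours.

\begin{lemma}\label{lm:bijection}
Under Assumptions~\ref{as:rank} and~\ref{as:gp}, the following hold.
\begin{enumerate}
\item[(a)] For each $u\in\R^n$, the vectors $Z_j(u)$ with $c_j(u)=0$ are linearly
independent. In particular, $\calM_A$ is empty when $|A|>n$.
\item[(b)] The mapping $\tdH:\Omega\to\R^n$ is a bijection.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{sec:pfbijection}. By \eqref{eq:fiber}, the minimizer is
then unique for every $y$, and the augmented estimator equals $\tdH^{-1}(\veps/\sqn)$.

\section{Distribution of the Augmented Estimator}

It remains to carry $g_n$ through this bijection. Section~\ref{sec:space} supplies
coordinates, Section~\ref{sec:jacobian} computes the Jacobian, and
Section~\ref{sec:density} states the density. Two examples follow.

\subsection{Sample space}\label{sec:space}

\begin{definition}
Let $A\subset\N_J$ and $F\subset\N_p$ with $|A|+|F|=n$. A \emph{parameterization by
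$s_F$} is a $C^1$ map $\Phi$ from an open set $\Delta\subset\R^{|F|}$ into
$\{s\in\calV:\|s_{(j)}\|_{\alpha^*}=1\text{ for }j\in A\}$ such that $\Phi(t)_F=t$.
We denote its derivative by $T$, so that $ds=T\,ds_F$.
\end{definition}

Every point of $\calM_A$ has a neighborhood in $\calM_A$ covered by such a map. Indeed,
the columns of $Z_A$ are independent at that point by Lemma~\ref{lm:bijection}(a), and
the columns of $V$ span $\R^n$, so $[Z_A\mid V_F]$ is invertible for some $F$. The
transpose of this matrix is the derivative of $\kappa(u)=(c_A(u),V_F^\trans u)$. Hence
$\kappa$ has a local $C^1$ inverse, and $\Phi(t)=V^\trans\kappa^{-1}(0,t)$ is as
required. As $\calM_A$ is compact, finitely many parameterizations cover it, boundary
included.

For any parameterization, write $\Phi(t)=V^\trans u(t)$ and $P=\partial u/\partial t$.
Differentiating this relation and the identities $c_A(u(t))=0$ and $V_F^\trans u(t)=t$,
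we get
\begin{equation}\label{eq:tangent}
T=V^\trans P,\qquad Z_A^\trans P=0,\qquad V_F^\trans P=\bfI_{|F|}.
\end{equation}

\subsection{The Jacobian}\label{sec:jacobian}

Let $D$ be the $p\times p$ diagonal matrix with $D_{kk}=\eta'(s_k)$ if $k$ belongs to a
group in $A$, and $D_{kk}=0$ otherwise. For $\alpha>2$ the function $\eta$ has no finite
derivative at zero, and we put $\eta'(0)=0$; see Remark~\ref{rmk:zero}. The Jacobian of
Zhou and Min is $J_A(r_A,s)=\det[\sqn(X^\trans)^+M]$, where
\[
M=\big[\,(\Psi_{(j)}\eta(s_{(j)}))_{j\in A}\ \big|\ (\Psi RD+\lambda W)T\,\big].
\]
To simplify it, set
\[
B=\lambda\bfI_n+\bX RDW^{-1}\bX^\trans .
\]
This matrix is symmetric and positive definite, because $RDW^{-1}$ is diagonal and
nonnegative.

\begin{lemma}\label{lm:jacobian}
Let $(r_A,s)\in\Omega_A$, with $s$ in the image of a parameterization by $s_F$. Then
$J_A=\det[Z_A\mid BP]$. If the columns of $Z_A$ are linearly independent, then
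\begin{equation}\label{eq:closed}
J_A=\frac{\det(B)\,\det(Z_A^\trans B^{-1}Z_A)}{\det[Z_A\mid V_F]}\neq0 .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{sec:pfjacobian}. Formula \eqref{eq:closed} can be evaluated
without finding $T$, and only its denominator depends on $F$.

\subsection{Joint density}\label{sec:density}

\begin{theorem}[{\citealp[Theorem~3.3]{ZhouMin17}}]\label{thm:main}
Let $p\geq n$, $\beta_0\in\R^p$, $\lambda>0$ and $\alpha\in(1,\infty)$. Under
Assumptions~\ref{as:rank} and~\ref{as:gp}, the augmented estimator
$(\hgamma_\calA,S,\calA)$ has the distribution
\[
\Prob(dr_A,ds,\{A\})=g_n(\tdH_A(r_A,s))\,|J_A(r_A,s)|\,d\theta,
\qquad\theta=(r_A,s_F)\in\R^n,
\]
on $\Omega$. That is, for each $A$, each parameterization $\Phi$ by $s_F$ with domain
$\Delta$, and each Borel set $E\subset(0,\infty)^{|A|}\times\Phi^{-1}(\calM_A)$,
\begin{equation}\label{eq:main}
\Prob\{\calA=A,\ S\in\Phi(\Delta),\ (\hgamma_A,S_F)\in E\}
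=\int_E g_n(\tdH_A(r_A,s))\,|J_A(r_A,s)|\,d\theta,
\end{equation}
where $s=\Phi(s_F)$ in the integrand.
\end{theorem}

The proof is in Appendix~\ref{sec:pfmain}. Since the parameterizations cover every
$\calM_A$, equation \eqref{eq:main} determines the whole distribution. By \eqref{eq:cov},
passing from $s_F$ to other $C^1$ coordinates $z$ multiplies the density by
$|\det(\partial s_F/\partial z)|$.

\begin{remark}\label{rmk:zero}
For $\alpha\leq2$, the function $\eta$ is $C^1$ and no convention is involved. For
$\alpha>2$, the matrix $D$ of Zhou and Min is undefined when a coordinate of $s$ in an
active group vanishes, and it agrees with ours elsewhere. Our proof works with any value
of $\eta'(0)$ in $[0,\infty)$, so all these values give the same measure.
\end{remark}

\subsection{Examples}

\begin{example}\label{ex:small}
Take the design in Example~1 of Zhou and Min:
\[
\bX=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix},\qquad
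\calG_1=\{1,2\},\qquad\calG_2=\{3\},\qquad W=\bfI_3 .
\]
Here $u=(s_1,s_2)$. For $\alpha=2$ and $A=F=\{1\}$, we have $Z_1=u$, $\|u\|=1$,
$B=(\lambda+r_1)\bfI_2$ and $\det[Z_1\mid V_1]=-s_2$. Then \eqref{eq:closed} gives
$J_A=-(\lambda+r_1)/s_2$, the value they found.

For any $\alpha$, the point $s=(1,0,1)$ lies in $\calM_{\{1,2\}}$, with $Z_1=(1,0)$ and
$Z_2=(1,1)$. By \eqref{eq:key}, the image of $(0,\infty)^2\times\{s\}$ is an open set.
Under Gaussian noise, the event that $S_2=0$ while the first group is active thus has
positive probability. So the points in Remark~\ref{rmk:zero} cannot simply be discarded
as a null set.
\end{example}

\begin{example}
Let $n=2$, $\alpha=2$ and $W=\bfI_4$. Take two groups, with $\bX_{(1)}=\bfI_2$ and
$\bX_{(2)}$ the rotation by $\pi/4$. Any two columns of $X$ are independent, but
$c_1=c_2$, so $\calM_{\{1,2\}}$ is a circle although $n-|A|=0$. The dimension count in
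Lemma~3.2 of Zhou and Min therefore needs more than the condition on columns under which
it is stated. Their theorem is not affected, since Assumption~\ref{as:gp} supplies the
missing independence through Lemma~\ref{lm:bijection}(a).
\end{example}

\section{Discussions}

\subsection{Almost sure uniqueness}

Zhou and Min remark that their formula remains valid if the solution is merely unique for
almost all $y$. The same proof gives this version. Call a point $(r_A,s,A)\in\Omega$
\emph{regular} if the columns of $Z_A$ are linearly independent there. The construction
in Section~\ref{sec:space} provides a parameterization near every regular point.

\begin{proposition}\label{prop:ae}
Suppose that Assumption~\ref{as:rank} holds and that \eqref{eq:lasso} has a unique
solution for Lebesgue almost all $y$. Then the augmented estimator is almost surely
regular, and \eqref{eq:main} holds for every parameterization.
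\end{proposition}

The proof, in Appendix~\ref{sec:pfae}, adds only the familiar observation that a linear
dependence among the active $Z_j$ produces a second solution; see \citet{Mishkin23} for
the group Lasso.

\subsection{Concluding remarks}

The proof rests on \eqref{eq:key}, which writes the noise in terms of the gradients of
the constraints that define the sample space. Groups of size one are allowed, so the
Lasso is included. The companion results of Zhou and Min for $\alpha=\infty$ and for
$p<n$ are separate statements, which we have not treated.

\appendix
\section*{\hfil Appendix\hfil}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lm:bijection}}\label{sec:pfbijection}

(a) If $c_j(u)=0$, then
$\la Z_j/w_j,u\ra=\la\eta(s_{(j)}),s_{(j)}\ra=\|s_{(j)}\|_{\alpha^*}^{\alpha^*}=1$.
Were these vectors of $\R^n$ dependent, they would satisfy a nontrivial relation
$\sum_j a_jZ_j/w_j=0$ with at most $n+1$ terms. Its inner product with $u$ gives
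$\sum_j a_j=0$. The relation is then an affine dependence, contrary to
Assumption~\ref{as:gp}.

(b) A minimizer exists for every $\veps$, so $\tdH$ is onto by \eqref{eq:fiber}. Suppose
that $(r_A,s,A)$ and $(r'_{A'},s',A')$ have the same image. For $j\in A$, convexity gives
$\la Z_j(u),u'-u\ra\leq c_j(u')-c_j(u)\leq0$, and likewise with the two points exchanged.
Subtract the two instances of \eqref{eq:key} and take the inner product with $u-u'$:
\begin{equation}\label{eq:monotone}
\lambda\|u-u'\|^2=\sum_{j\in A}r_j\la Z_j(u),u'-u\ra
+\sum_{j\in A'}r'_j\la Z_j(u'),u-u'\ra\leq0 .
\end{equation}
Hence $u=u'$, and \eqref{eq:key} leaves $\sum_{j\in A\cup A'}(r_j-r'_j)Z_j(u)=0$. Since
$c_j(u)=0$ on $A\cup A'$, part (a) gives $r=r'$, and so $A=A'$. \qed

\subsection{Proof of Lemma~\ref{lm:jacobian}}\label{sec:pfjacobian}

Substituting $\Psi=\bX^\trans\bX$ and $T=W^{-1}\bX^\trans P$ gives
$M=\bX^\trans[Z_A\mid BP]$, which proves the first claim. By \eqref{eq:tangent},
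\[
[Z_A\mid V_F]^\trans\,B^{-1}\,[Z_A\mid BP]=
\begin{bmatrix}Z_A^\trans B^{-1}Z_A&0\\ V_F^\trans B^{-1}Z_A&\bfI_{|F|}\end{bmatrix}.
\]
If the columns of $Z_A$ are independent, then $Z_A^\trans B^{-1}Z_A$ is positive
definite. The three factors on the left are then invertible, and taking determinants
gives \eqref{eq:closed}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

Regard $R$, $s=\Phi(s_F)$ and $u$ as functions of $\theta$. Both sides of \eqref{eq:main}
are countably additive in $E$, so we may assume that the set $N=\{k:s_k=0\}$ is the same
at all points of $E$. Define
\[
h(\theta)=\lambda u+\bX R\,e(s)-\bX\beta_0,\qquad
e_k(s)=\begin{cases}\eta(s_k),&k\notin N,\\ \eta'(0)\,s_k,&k\in N.\end{cases}
\]
This map is $C^1$ on the open set $\{\theta:s_k\neq0\text{ for all }k\notin N\}$, which
contains $E$. At the points of $E$, it equals $\tdH_A$ by \eqref{eq:key}, and the chain
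rule gives
\[
h'(\theta)=[Z_A\mid\lambda P+\bX RDT]=[Z_A\mid BP].
\]
By Lemmas~\ref{lm:bijection}(a) and~\ref{lm:jacobian}, $\det h'=J_A\neq0$ on $E$. So
countably many open sets, on each of which $h$ is a diffeomorphism, cover $E$. Using
additivity again, we may assume that $E$ lies in one of them. Then $h(E)$ is a Borel set.
As the augmented estimator equals $\tdH^{-1}(\veps/\sqn)$, the event in \eqref{eq:main}
is $\{\veps/\sqn\in h(E)\}$. By \eqref{eq:cov}, its probability is
\[
\int_{h(E)}g_n(v)\,dv=\int_E g_n(\tdH_A(r_A,s))\,|J_A(r_A,s)|\,d\theta,
\]
as claimed. \qed

\subsection{Proof of Proposition~\ref{prop:ae}}\label{sec:pfae}

If $Z_Aa=0$ with $a\neq0$, then for all small $\delta$ the points $(r_A+\delta a,s,A)$
lie in $\Omega$ and have the same image under \eqref{eq:key}. By \eqref{eq:fiber}, the
triplet of a unique minimizer is therefore regular. Since $\veps$ has a density, the
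minimizer is almost surely unique, and the first claim follows.

On the nonregular part of $E$, the left side of \eqref{eq:main} is thus zero, and so is
the right side, because $J_A=\det[Z_A\mid BP]=0$. On the regular part,
Appendix~\ref{sec:pfmain} applies with one change: the event in \eqref{eq:main} and the
event $\{\veps/\sqn\in h(E)\}$ may now differ, but by \eqref{eq:fiber} only on the null
event that the minimizer is not unique. \qed

\end{document}
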